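# SEPARATE AND JOINT BOUNDED CONVERGENCE OF CONVEX COMPOSED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a cone-convex mapping on a Banach space and $g$ a nondecreasing convex function, with $g\circ h$ proper and the ordering cone closed, normal and solid. We ask whether composition is jointly continuous at $(g,h)$, for the bounded (Attouch-Wets) convergence, as soon as it is continuous there in each factor separately. When the target space is finite dimensional and the source space has dimension at least two, this holds for all pairs if and only if the base of the dual cone is a stable convex set. It therefore holds for polyhedral, Lorentz and semidefinite cones and for all targets of dimension at most three, but fails for a cone in $\mathbb R^4$. The positive part needs only continuity in $h$. It extends to infinite dimensional targets with a truncation property, which include unital $C^*$-algebras.

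**Résumé.** Nous étudions si la continuité séparée de la composition convexe en un couple $(g,h)$, au sens d'Attouch-Wets, entraîne sa continuité jointe en ce couple. Supposons l'espace de départ de Banach et de dimension au moins deux, l'espace d'arrivée de dimension finie, et le cône fermé, saillant et d'intérieur non vide. L'implication vaut alors pour tous les couples de composée propre si et seulement si la base du cône dual est un convexe stable.

## INTRODUCTION.

Let $h$ map a Banach space $X$ into $Y\cup\{+\infty\}$ and be convex with respect to a cone $Y_+$, and let $g$ be a nondecreasing convex function on $Y$. Laghir, Benabbou and Benkenza [6] defined the bounded convergence of such mappings through their epigraphs. They proved that $g_n\circ h_n$ converges to $g\circ h$ when both factors converge, under a qualification condition and boundedness assumptions. One of these assumptions bears on the sequence $(h_n)_n$ itself, and it cannot be dropped (Example 1.2). Convergence under *all* perturbations is thus a special property of the pair $(g,h)$. We ask whether this property can be tested one factor at a time:

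*if $g_n\circ h\to g\circ h$ for all $g_n\to g$, and $g\circ h_n\to g\circ h$ for all $h_n\to h$, must $g_n\circ h_n\to g\circ h$?*

We work with closed normal cones having nonempty interior, and the answer depends on the shape of the cone. If $Y$ has an approximate version of the lattice operation $w\mapsto w\wedge\mathbf 1$, continuity in $h$ alone implies joint continuity (Theorem 2.5). If $\dim Y<\infty$ and $\dim X\ge2$, the answer is positive for all pairs exactly when the base of the dual cone is stable, that is, has an open midpoint map (Theorem 3.4). For every other finite dimensional cone there is a counterexample in which $g$ and all the $g_n$ are linear. Section 4 treats the usual cones and the convergence of scalarizations.

Sufficient conditions for operations to preserve variational convergence are given in [3], [5], [7], [10] and [14]. We know of no earlier comparison of separate and joint continuity for composition. General results such as Namioka's theorem [8] assume separate continuity everywhere and give joint continuity on a dense set, whereas our hypothesis and conclusion concern one prescribed pair. Stable convex sets were studied by Papadopoulou [9], and an equivalent condition occurs in Walsh's work on Hilbert geometry [15].

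## 1. NOTATION AND KNOWN RESULTS.

In the whole paper, $X$ is a real Banach space and $Y\ne\{0\}$ is a real normed space, ordered by a closed convex cone $Y_+$ that is normal and has nonempty interior. In finite dimension, normal just means pointed. We fix $\mathbf 1\in\operatorname{int}Y_+$ and use on $Y$ the equivalent norm whose closed unit ball is the order interval $[-\mathbf 1,\mathbf 1]$. We put
$$S:=\{\zeta\in Y^*:\ \zeta\ge0\text{ on }Y_+,\ \zeta(\mathbf 1)=1\},\qquad \tau(y):=\inf\{t:\ y\le t\mathbf 1\}=\max_{\zeta\in S}\zeta(y).$$
Note that $\tau(y)=\|y\|$ for $y\in Y_+$. Products carry the max norm, and $\mathbb B$ denotes the closed unit ball of the space at hand.

For two sets $A,B$, let $e_\rho(A,B):=\sup\{d(a,B):a\in A\cap\rho\mathbb B\}$ and $d_\rho(A,B):=\max(e_\rho(A,B),e_\rho(B,A))$. We write $A_n\xrightarrow{b}A$ if $d_\rho(A_n,A)\to0$ for all $\rho>0$ (see [4]). The sets need not be closed.

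Let $\mathcal H$ be the set of mappings $h:X\to Y\cup\{+\infty\}$ whose epigraph $\operatorname{Epi}h:=\{(x,y):h(x)\le y\}$ is nonempty, closed and convex. Let $\mathcal G$ be the set of proper, convex, lower semicontinuous and nondecreasing functions on $Y$. As in [6], $\xrightarrow{b}$ for mappings and functions refers to their epigraphs. We set $g\circ h=+\infty$ outside $\operatorname{dom}h$, which agrees with [6] unless $g$ is constant. The restriction $h|_C$ is understood to be $+\infty$ outside $C$.

**Definition 1.1.** Let $(g,h)\in\mathcal G\times\mathcal H$ with $g\circ h$ proper. Composition is *jointly continuous* at $(g,h)$ if $g_n\circ h_n\xrightarrow{b}g\circ h$ whenever $g_n\xrightarrow{b}g$ in $\mathcal G$ and $h_n\xrightarrow{b}h$ in $\mathcal H$. It is *continuous in $h$* if this holds whenever $g_n=g$ for all $n$, and *continuous in $g$* if it holds whenever $h_n=h$ for all $n$. It is *separately continuous* if it has both of these properties.

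The functions $g_n\circ h_n$ are not assumed to be proper.

**Example 1.2.** Take $X=\mathbb R$, $Y_+=\mathbb R^2_+$, $g(y)=y_1$, and let $h$ be $0$ on $\mathbb R_+$ and $+\infty$ elsewhere. Composition is continuous in $g$ at this pair. However, the mappings $h_n(x)=(0,n\max(-x,0))$ b-converge to $h$, while $g\circ h_n\equiv0$. So continuity in $g$ alone is not enough, even for the orthant.

We shall use the two results below.

**Proposition 1.3.** [11] *If $C\subset X$ is closed and convex, $\delta>0$ and $A+\delta\mathbb B\subset C+\delta\mathbb B$, then $A\subset C$.*

A compact convex set $S$ is called *stable* if the map $(a,b)\mapsto(a+b)/2$ from $S\times S$ to $S$ is open. We write $F(\zeta)$ for the smallest face of $S$ containing $\zeta$.

**Theorem 1.4.** [9] *A finite dimensional compact convex set is stable if and only if, for every integer $p$, the set $\{\zeta:\dim F(\zeta)\le p\}$ is closed.*

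## 2. JOINT CONTINUITY AND TRUNCATIONS.

The following condition on $Y$ will replace a lattice structure.

**Definition 2.1.** The space $Y$ has the *truncation property* (T) if for every $\epsilon>0$ there is $R>0$ such that each $w\in Y_+$ admits an upper bound $\tilde w$ of $[0,w]\cap[0,\mathbf 1]$ with $\tilde w\le w+\epsilon\mathbf 1$ and $\|\tilde w\|\le R$.

Applying (T) to $(w+L\mathbf 1)/2L$ gives the form that we need. For all $L,\epsilon>0$ there is $R>0$ such that each $w\ge-L\mathbf 1$ admits $\tilde w$ with
$$\|\tilde w\|\le R,\qquad \tilde w\le w+\epsilon\mathbf 1,\qquad y\le\tilde w\ \text{ whenever } y\le w \text{ and }\|y\|\le L. \tag{2.1}$$

For $h\in\mathcal H$ and large integers $m$, put
$$A_m(h):=\{x:\ \|x\|\le m,\ h(x)\le m\mathbf 1\},\qquad h^m:=h|_{A_m(h)}+\tfrac1m\mathbf 1 .$$
The sets $A_m(h)$ are closed, bounded and convex, their union is $\operatorname{dom}h$, and $h^m\xrightarrow{b}h$. If $h_n\xrightarrow{b}h$ and $0<\delta\le1$, then approximating the points $(x,m\mathbf 1)$ shows that
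$$A_m(h)\subset A_{m+1}(h_n)+\delta\mathbb B\quad\text{for all large }n. \tag{2.2}$$

**Lemma 2.2.** *Let $h\in\mathcal H$ and $m\ge1$. There is a constant $c$ such that $\|y\|\le c$ whenever $(x,y)\in\operatorname{Epi}h$, $\|x\|\le m$ and $y\le m\mathbf 1$. If $h_n\xrightarrow{b}h$ in $\mathcal H$, the same holds for $h_n$ for all large $n$, with a constant independent of $n$.*

*Proof.* If the first assertion fails, there are such points $(x_j,y_j)$ with $y_j\not\ge-4^j\mathbf 1$. Let $x:=\sum_{j\ge1}2^{-j}x_j\in A_m(h)$. For each $j$ we can write $x=2^{-j}x_j+(1-2^{-j})x_j'$ with $x_j'\in A_m(h)$. Hence $h(x)\le2^{-j}y_j+m\mathbf 1$, so that $y_j\ge-2^j(\|h(x)\|+m)\mathbf 1$. This is impossible for large $j$.

For the second assertion, enlarge $m$ so that $\operatorname{Epi}h_n$ meets $m\mathbb B$ for large $n$. Let $c\ge m$ be a constant that works for $h$ and $m+1$. Suppose that $(x,y)\in\operatorname{Epi}h_n$, $\|x\|\le m$, $y\le m\mathbf 1$ and $\|y\|>c+2$. By convexity there is such a point with $\|y\|=c+2$. For large $n$ it lies within distance $1$ of a point of $\operatorname{Epi}h$, which contradicts the choice of $c$. □

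The next lemma is a variant of the usual qualification argument (compare [3], [10]). It uses the condition
$$(C):\qquad e_\rho\big(\operatorname{Epi}(g\circ h),\operatorname{Epi}(g\circ h^m)\big)\longrightarrow0\quad\text{as }m\to\infty,\text{ for every }\rho>0 .$$
Since $h^m\xrightarrow{b}h$, continuity in $h$ implies $(C)$.

**Lemma 2.3.** *Assume that $f:=g\circ h$ is proper and that $(C)$ holds. Let $g_n\xrightarrow{b}g$ in $\mathcal G$, $h_n\xrightarrow{b}h$ in $\mathcal H$, and $f_n:=g_n\circ h_n$.*

(i) *For every $\rho$, $e_\rho(\operatorname{Epi}f,\operatorname{Epi}f_n)\to0$.*

(ii) *If $(z_n,r_n)\in\operatorname{Epi}f_n$ and $(z_n,h_n(z_n),r_n)_n$ is bounded, then $d((z_n,r_n),\operatorname{Epi}f)\to0$.*

*Proof.* (i) Fix $\rho,\epsilon>0$. Choose $m$ such that each $p\in\operatorname{Epi}f\cap\rho\mathbb B$ is within $\epsilon$ of some $(x,r)\in\operatorname{Epi}(g\circ h^m)$. By Lemma 2.2, the points $(x,h(x))\in\operatorname{Epi}h$ and $(h(x)+\frac1m\mathbf 1,r)\in\operatorname{Epi}g$ lie in balls independent of $p$. So for large $n$, uniformly in $p$, they are within $\min(\epsilon,\frac1{2m})$ of points $(x',y')\in\operatorname{Epi}h_n$ and $(y'',r')\in\operatorname{Epi}g_n$. Then $y'\le y''$. Hence $(x',r')\in\operatorname{Epi}f_n$, and this point is within $2\epsilon$ of $p$.

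(ii) By $(C)$, some $g\circ h^m$ is proper. Thus $g(h(x_0)+\delta\mathbf 1)\le r_0$ for some $x_0\in\operatorname{dom}h$, $\delta>0$ and $r_0\in\mathbb R$. Choose $(z_n',y_n')\in\operatorname{Epi}h$ and $(y_n'',r_n')\in\operatorname{Epi}g$ within $\epsilon_n\to0$ of $(z_n,h_n(z_n))$ and $(h_n(z_n),r_n)$ respectively. With $t_n:=2\epsilon_n/\delta$, we get for large $n$
$$h\big((1-t_n)z_n'+t_nx_0\big)\le(1-t_n)y_n''+t_n\big(h(x_0)+\delta\mathbf 1\big).$$
Therefore $(1-t_n)(z_n',r_n')+t_n(x_0,r_0)\in\operatorname{Epi}f$. □

Our perturbations of $h$ will be built by adjoining one point to an epigraph. In the absence of infima, we must check that the result is again an epigraph.

**Lemma 2.4.** *Let $k\in\mathcal H$ have domain $C$, and let $z\notin C$ and $w\in Y$. Assume that $\|z\|$, $\|u\|$ and $\|k(u)\|$ are at most $c$ for all $u\in C$, and that*
$$\frac{k(u_t)-(1-t)k(u)}{t}\le w\quad\text{whenever } u\in C,\ 0<t<1,\ u_t:=(1-t)u+tz\in C. \tag{2.3}$$
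*Then the set $E$ of all $(x,y)$ such that*
$$x=(1-\lambda)u+\lambda z,\qquad y\ge(1-\lambda)k(u)+\lambda w\qquad\text{for some }u\in C,\ \lambda\in[0,1] \tag{2.4}$$
*is the epigraph of a mapping $\hat k\in\mathcal H$ with $\hat k(z)=w$. If $\|y\|\le\rho$ in (2.4), then $\lambda\tau(w)\le\rho+c$. If moreover $w\ge-c\mathbf 1$ and $\tau(w)>0$, then*
$$e_\rho(\operatorname{Epi}\hat k,\operatorname{Epi}k)\le 2c(\rho+c)/\tau(w). \tag{2.5}$$

*Proof.* The set $E$ is the convex hull of $\operatorname{Epi}k$ and $\{z\}\times(w+Y_+)$. To see that it is closed, take a convergent sequence in $E$ whose parameters $\lambda_j$ tend to some $\lambda$. If $\lambda<1$, the corresponding points $u_j$ converge, and we use the closedness of $\operatorname{Epi}k$. If $\lambda=1$, we use the boundedness of $C$ and $k$.

The fibre of $E$ over $z$ is $w+Y_+$. Let $x\ne z$ have a nonempty fibre. Since $C=\{u:k(u)\le c\mathbf 1\}$ is closed, there is a representation $x=(1-\lambda_0)u_0+\lambda_0z$ with $u_0\in C$ and $\lambda_0$ least. For any other representation $(u,\lambda)$ we have $u_0=u_t$, where $1-t=(1-\lambda)/(1-\lambda_0)$. By (2.3),
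$$(1-\lambda_0)k(u_0)+\lambda_0w\le(1-\lambda)k(u)+\lambda w .$$
The left-hand side is thus the least element of the fibre, and it defines $\hat k(x)$.

Finally, (2.4) and $\|y\|\le\rho$ give $\lambda w\le(\rho+c)\mathbf 1$. If $w\ge-c\mathbf 1$, then $(u,y+2c\lambda\mathbf 1)$ belongs to $\operatorname{Epi}k$ and is within $2c\lambda$ of $(x,y)$. □

We call $\hat k$ the *extension of $k$ with apex $(z,w)$*.

**Theorem 2.5.** *Assume that $Y$ has property (T), and let $(g,h)\in\mathcal G\times\mathcal H$ with $g\circ h$ proper. If composition is continuous in $h$ at $(g,h)$, then it is jointly continuous at $(g,h)$.*

*Proof.* Put $f:=g\circ h$. Condition $(C)$ holds. Suppose that joint continuity fails. By Lemma 2.3(i), after passing to a subsequence, we have $g_n\xrightarrow{b}g$, $h_n\xrightarrow{b}h$, a number $\gamma>0$ and a bounded sequence $(z_n,r_n)_n$ such that, with $w_n:=h_n(z_n)$,
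$$g_n(w_n)\le r_n,\qquad d\big((z_n,r_n),\operatorname{Epi}f\big)\ge\gamma .$$
By Lemma 2.3(ii), no subsequence of $(w_n)_n$ is bounded. By Lemma 2.2, it follows that $\tau(w_n)\to+\infty$.

We shall construct $k_j\xrightarrow{b}h$ such that $g\circ k_j$ does not b-converge to $f$. For each large integer $j$, all constants are chosen first and the index $n$ last.

**Case 1: the affine hull of $\operatorname{dom}h$ is not $X$.** Choose $x_0\in\operatorname{dom}f$, and put $y_0:=h(x_0)$ and $r:=g(y_0)+1$. The set of all $z$ with $(z,r)\notin\overline{\operatorname{Epi}f}$ is open. It is also nonempty. Otherwise $(C)$ would give $2\mathbb B\subset A_m(h)+\mathbb B$ for some $m$, and Proposition 1.3 would give $\mathbb B\subset\operatorname{dom}h$. We may therefore fix such a point $z$ outside the affine hull of $\operatorname{dom}h$.

Let $k:=h|_{A_j(h)}$, and let $c$ exceed $j$, $\|z\|$, $\|y_0\|+1$ and the bound for $\|k\|$ given by Lemma 2.2. Choose $L>c$ with
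$$2c(j+c)/(L-c)\le1/j. \tag{2.6}$$
Put $\lambda_n:=L/\tau(w_n)$ and $v_n:=\lambda_nw_n$, so that $\lambda_n\to0$ and $\tau(v_n)=L$. Apply Lemma 2.2 to the points $(1-\lambda_n)p_n+\lambda_n(z_n,w_n)$, where $(p_n)_n$ is bounded and $p_n\in\operatorname{Epi}h_n$. This shows that $(v_n)_n$ is bounded.

For $u\in A_j(h)$ and $\lambda\in[0,1]$, approximate $(u,h(u))$ by a point $p\in\operatorname{Epi}h_n$. Then $(1-\lambda\lambda_n)p+\lambda\lambda_n(z_n,w_n)$ belongs to $\operatorname{Epi}h_n$. It stays bounded and differs from $(u,h(u)+\lambda v_n)$ by $o(1)$, uniformly in $u$ and $\lambda$. Hence, for large $n$,
$$d\big((u,h(u)+\lambda v_n),\operatorname{Epi}h\big)\le1/j\qquad(u\in A_j(h),\ \lambda\in[0,1]). \tag{2.7}$$
The same argument with $(w_n,r_n)\in\operatorname{Epi}g_n$ gives $d((y_0+v_n,g(y_0)),\operatorname{Epi}g)\to0$. Since $g$ is nondecreasing, $\tilde w:=y_0+v_n-\mathbf 1$ satisfies $g(\tilde w)\le r$ for large $n$. Also $\tau(\tilde w)\ge L-c$.

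Condition (2.3) is void because $z$ is outside the affine hull of $\operatorname{dom}h$. Let $k_j$ be the extension of $k$ with apex $(z,\tilde w)$. Its epigraph contains $\operatorname{Epi}h\cap j\mathbb B$. Conversely, a point of $\operatorname{Epi}k_j\cap j\mathbb B$ has the form (2.4) with $\lambda\le(j+c)/(L-c)$. It is within $2c\lambda$ of $(u,h(u)+\lambda v_n)+\{0\}\times Y_+$. By (2.6) and (2.7), $d_j(\operatorname{Epi}k_j,\operatorname{Epi}h)\le2/j$.

Thus $k_j\xrightarrow{b}h$, while $(z,r)\in\operatorname{Epi}(g\circ k_j)$ for all large $j$. This contradicts continuity in $h$.

**Case 2: the affine hull of $\operatorname{dom}h$ is $X$.**

*Step 1: a chord of fixed relative length.* We use the open mapping argument, as in [12]. By Baire's theorem there are $m_0$ and $\kappa\in\,]0,1]$ such that $2\kappa\mathbb B$ lies in the closure of $A_{m_0-1}(h)-A_{m_0-1}(h)$. Write $A:=A_{m_0}(h_n)$. By (2.2), we have $2\kappa\mathbb B\subset A-A+\kappa\mathbb B$ for large $n$. Iterating, each element of $2\kappa\mathbb B$ is a sum $\sum_{i\ge0}2^{-i}(a_i-a_i')$ with $a_i,a_i'\in A$. Hence $\kappa\mathbb B\subset A-A$.

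Put $\beta:=\kappa/(m_0+\sup_n\|z_n\|)$ and $s:=\beta/(1+\beta)$. Take any $a\in A$ and write $\beta(z_n-a)=p-q_n$ with $p,q_n\in A$. Then
$$q_n\in A,\qquad q_n':=(1-s)q_n+sz_n=(1-s)p+sa\in A. \tag{2.8}$$
We have $sw_n\ge h_n(q_n')-(1-s)h_n(q_n)$. So Lemma 2.2 gives a constant $c_0$ with $w_n\ge-c_0\mathbf 1$ for all large $n$.

*Step 2: the base of the extension.* Fix $j\ge m_0$, and put $m:=j+1$, $\eta:=1/(2mj)$ and $t_0:=\eta s$. Let $c$ exceed $m$, $c_0$, $\sup_n\|z_n\|$ and the bound for $\|h_n\|$ on $A_m(h_n)$, valid for large $n$, given by Lemma 2.2. Define
$$C:=(1-\eta)A_m(h_n)+\eta q_n\subset A_m(h_n),\qquad k:=h_n|_C .$$
For large $n$ we have $z_n\notin A_m(h_n)$, since $\tau(w_n)>m$.

Let $u=(1-\eta)u'+\eta q_n\in C$ with $u'\in A_m(h_n)$, and write $u_t:=(1-t)u+tz_n$. With $\mu:=(1-t_0)\eta+t_0$,
$$u_{t_0}=(1-\mu)u'+\mu\Big(\big(1-\tfrac{t_0}{\mu}\big)q_n+\tfrac{t_0}{\mu}z_n\Big),\qquad \tfrac{t_0}{\mu}\le s .$$
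So $u_{t_0}\in A_m(h_n)$ by (2.8). By convexity, the quotients
$$T_t(u):=\frac{h_n(u_t)-(1-t)h_n(u)}{t},\qquad 0<t\le1,$$
are nondecreasing in $t$, and $T_1(u)=w_n$. If $u_t\in C$, then $T_t(u)\le T_{\max(t,t_0)}(u)$. The latter vector is at most $w_n$ and has norm at most $2c/t_0$.

*Step 3: the apex.* Choose $L\ge2c/t_0$ satisfying (2.6). Apply (2.1) to $w_n$, with this $L$ and with $\epsilon=1/j$. We obtain $\tilde w$, whose norm is bounded independently of $n$. By Step 2, condition (2.3) holds for $k$ and $(z_n,\tilde w)$.

For large $n$, the vector
$$y:=L\,\frac{w_n+c\mathbf 1}{\|w_n+c\mathbf 1\|}-c\mathbf 1$$
satisfies $-c\mathbf 1\le y\le w_n$, $\|y\|\le L$ and $\tau(y)=L-c$. Hence $\tilde w\ge y$, so that $\tilde w\ge-c\mathbf 1$ and $\tau(\tilde w)\ge L-c$. Let $\hat k$ be the extension of $k$ with apex $(z_n,\tilde w)$.

*Step 4: conclusion.* Take $n$ so large that $d_{j+2}(\operatorname{Epi}h_n,\operatorname{Epi}h)<1/j$. By (2.5), (2.6) and the inclusion $\operatorname{Epi}k\subset\operatorname{Epi}h_n$, we get $e_j(\operatorname{Epi}\hat k,\operatorname{Epi}h)\le2/j$.

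Conversely, a point of $\operatorname{Epi}h\cap j\mathbb B$ is within $1/j$ of some $(x',y')\in\operatorname{Epi}h_n\cap m\mathbb B$. The point $(1-\eta)(x',y')+\eta(q_n,m\mathbf 1)$ belongs to $\operatorname{Epi}k$ and is within $2m\eta=1/j$ of $(x',y')$. So $d_j(\operatorname{Epi}\hat k,\operatorname{Epi}h)\le2/j$. Consequently the mappings $k_j:=\hat k-\frac2j\mathbf 1$ b-converge to $h$.

Since $\tilde w-\frac1j\mathbf 1\le w_n$, the point $(\tilde w-\frac1j\mathbf 1,r_n)$ belongs to $\operatorname{Epi}g_n$. It lies in a ball independent of $n$, so for large $n$ it is within $1/j$ of a point of $\operatorname{Epi}g$. By monotonicity,
$$g(k_j(z_n))=g\big(\tilde w-\tfrac2j\mathbf 1\big)\le r_n+\tfrac1j .$$
Thus $\operatorname{Epi}(g\circ k_j)$ contains a point, bounded independently of $j$, at distance at least $\gamma-1/j$ from $\operatorname{Epi}f$. This again contradicts continuity in $h$. □

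**Remark 2.6.** For $X=\mathbb R$, the theorem holds without (T), which was used only in Step 3. In this case $C$ is an interval. Let $\bar u$ be its endpoint nearest to $z_n$. By the monotonicity of slopes, $T:=T_{t_0}(\bar u)$ dominates every $T_t(u)$ with $u,u_t\in C$. Moreover $T\le w_n$ and $\|T\|\le2c/t_0$. One can then take $\tilde w:=T+L(w_n-T)/\|w_n-T\|$, using $2c/t_0$ in place of $c$ in (2.5) and (2.6).

## 3. FINITE DIMENSIONAL TARGET SPACES.

In this section $\dim Y<\infty$. We begin with a form of a standard fact on upper envelopes over faces (see [1]).

**Lemma 3.1.** *Let $F$ be a face of $S$, possibly empty, let $w\in Y$, and let $Q\subset S\times\mathbb R$ be compact. Assume that $t<\zeta(w)$ for all $(\zeta,t)\in Q$ with $\zeta\in F$. Then there is $w'\in Y$ such that $\zeta(w')=\zeta(w)$ for all $\zeta\in F$ and $t\le\zeta(w')$ for all $(\zeta,t)\in Q$.*

*Proof.* Let $V$ be the linear span of $F$. Since $F$ is a face, $V\cap S=F$. A convex combination of points of $S$ that lies in $F$ involves only points of $F$. Hence the compact convex set
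$$Q':=\operatorname{conv}\{(\zeta,t-\zeta(w)):(\zeta,t)\in Q\}$$
does not meet the closed cone $V\times\mathbb R_+$. Strict separation gives $v\in V^\perp$ and $\alpha\ge0$ with $\zeta(v)>\alpha t$ for all $(\zeta,t)\in Q'$. By compactness we may increase $\alpha$ slightly, so we assume $\alpha>0$. Take $w':=w+v/\alpha$. □

**Proposition 3.2.** *If $S$ is stable, then $Y$ has property (T).*

*Proof.* Otherwise there are $\epsilon>0$ and vectors $w_n\in Y_+$ for which no $\tilde w$ satisfies Definition 2.1 with $R=n$. Passing to a subsequence, we may assume that $D_n:=[0,w_n]\cap[0,\mathbf 1]$ tends to a compact set $D$ in the Hausdorff metric. We may also assume that the functions $\zeta\mapsto\zeta(w_n)$ on $S$ epi-converge to a convex function $\sigma:S\to[0,+\infty]$ (see [13, Chapter 7]). This means that $\liminf_n\zeta_n(w_n)\ge\sigma(\zeta)$ whenever $\zeta_n\to\zeta$ in $S$, and that $\zeta_n(w_n)\to\sigma(\zeta)$ for some such sequence. The second property gives $\zeta(y)\le\sigma(\zeta)$ for all $y\in D$ and $\zeta\in S$.

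Let $a,b\in S$, and choose $\zeta_n\to(a+b)/2$ with $\zeta_n(w_n)\to\sigma((a+b)/2)$. By stability, $\zeta_n=(a_n+b_n)/2$ with $a_n\to a$ and $b_n\to b$ in $S$. Hence $\sigma((a+b)/2)\ge(\sigma(a)+\sigma(b))/2$, and equality holds by convexity. It follows that $F:=\{\sigma<\infty\}$ is a face of $S$ on which $\sigma$ is affine. So there is $w\in Y$ with $\sigma(\zeta)=\zeta(w)$ on $F$.

Apply Lemma 3.1 to $F$, $w+\frac\epsilon2\mathbf 1$ and $Q:=\{(\zeta,\zeta(y)+\frac\epsilon4):\zeta\in S,\ y\in D\}$. We obtain an upper bound $\tilde w$ of $D+\frac\epsilon4\mathbf 1$ with $\zeta(\tilde w)=\sigma(\zeta)+\frac\epsilon2$ on $F$. For large $n$, $\tilde w$ is an upper bound of $D_n$ and $\|\tilde w\|\le n$.

We also have $\tilde w\le w_n+\epsilon\mathbf 1$ for large $n$. If not, then along a subsequence there are $\zeta_n\to\zeta$ with $\zeta_n(w_n)+\epsilon<\zeta_n(\tilde w)$. This yields $\sigma(\zeta)+\epsilon\le\zeta(\tilde w)$, which is impossible both on and off $F$. Thus $\tilde w$ contradicts the choice of $w_n$. □

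**Proposition 3.3.** *Assume that $\dim X\ge2$ and that $S$ is not stable. Then there are $\xi\in S$ and $h\in\mathcal H$ such that composition is separately continuous at $(\xi,h)$, together with sequences $\xi_m\to\xi$ in $S$ and $h_m\xrightarrow{b}h$ in $\mathcal H$ such that $\xi_m\circ h_m$ does not b-converge to $\xi\circ h$.*

*Proof. Step 1: the pair.* By Theorem 1.4, there are $\zeta_n\to\xi$ in $S$ and an integer $p$ with $\dim F(\zeta_n)\le p<\dim F(\xi)$. We may assume that $F(\zeta_n)$ tends to a compact convex set $P$ in the Hausdorff metric. Since $\dim P\le p$, some extreme point $\phi$ of $F(\xi)$ lies outside $P$. As $\xi$ is in the relative interior of $F(\xi)$, we have
$$\xi=\alpha\phi+(1-\alpha)\psi\qquad\text{with }0<\alpha<1,\ \psi\in S. \tag{3.1}$$
For $j\ge1$, apply Lemma 3.1 to the face $\{\phi\}$, the vector $2^{-j}\mathbf 1$ and $Q:=(S\times\{0\})\cup(P\times\{1\})$. This gives $b_j\in Y_+$ with
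$$\phi(b_j)=2^{-j},\qquad\zeta(b_j)\ge1\quad(\zeta\in P).$$

On the half-plane $H:=\mathbb R\times\mathbb R_+$, define
$$h_0(s,t):=\sum_{j\ge1}\Big[\big(2^{-j}(s-j)-t\big)^+\,\mathbf 1+(s-j)^+\,b_j\Big],$$
and let $h_0=+\infty$ elsewhere. The $j$-th term vanishes on $H$ when $s\le j$. So $h_0$ is $Y_+$-convex, and it is Lipschitz on bounded subsets of $H$.

Let $\pi:X\to\mathbb R^2$ be a continuous linear surjection with a linear right inverse $\iota$. Put $h:=h_0\circ\pi\in\mathcal H$ and $f:=\xi\circ h$. Since $\xi$ is linear and $h$ is bounded on bounded subsets of its domain, condition $(C)$ holds. For the same reason, Lemma 2.3 shows that composition is continuous in $g$ at $(\xi,h)$.

*Step 2: continuity in $h$.* Let $h_n\xrightarrow{b}h$ in $\mathcal H$, let $(z_n)_n$ be bounded, and put $w_n:=h_n(z_n)$. Assume that $\xi(w_n)\le r_n$ and $(\pi z_n,r_n)\to(z,r)$. We show that $z\in H$ and $\xi(h_0(z))\le r$. It then follows that $(z_n+\iota(z-\pi z_n),r)\in\operatorname{Epi}f$, so $d((z_n,r_n),\operatorname{Epi}f)\to0$. By Lemma 2.3(i) and a subsequence argument, this proves continuity in $h$.

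Let $u\in\operatorname{int}H$ and $0<\theta<1$ be such that $u':=(1-\theta)u+\theta z\in\operatorname{int}H$. The points $z_n+\iota(u-\pi z_n)$ are bounded, and $h$ takes the value $h_0(u)$ at each of them. Hence there is a bounded sequence $(x_n,y_n)\in\operatorname{Epi}h_n$ with $\pi x_n\to u$ and $y_n\to h_0(u)$. Put $x_n':=(1-\theta)x_n+\theta z_n$, so that $\pi x_n'\to u'$.

There are $m$ and $\delta\in\,]0,1]$ with $x_n'+\delta\mathbb B\subset A_m(h)$ for large $n$. By (2.2) and Proposition 1.3, $x_n'\in A_{m+1}(h_n)$ for large $n$. So $(h_n(x_n'))_n$ is bounded, by Lemma 2.2. Therefore $d((x_n',h_n(x_n')),\operatorname{Epi}h)\to0$, and the continuity of $h_0$ at $u'$ gives $h_n(x_n')\ge h_0(u')-o(1)\mathbf 1$. Since $h_n(x_n')\le(1-\theta)y_n+\theta w_n$, we conclude that
$$w_n\ge\frac{h_0(u')-(1-\theta)h_0(u)}{\theta}-o(1)\mathbf 1. \tag{3.2}$$

If $z\in H$, we apply $\xi$ to (3.2), let $n\to\infty$ and then let $\theta\to1$. This gives $r\ge\xi(h_0(z))$.

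Suppose now that $z=(s_0,t_0)$ with $t_0<0$. For $N\ge1$, take $u:=(N+\frac12,2^{-N-2})$. Near $u$, the mapping $h_0$ coincides with the affine mapping
$$\ell_N(s,t):=\sum_{j\le N}\Big[\big(2^{-j}(s-j)-t\big)\mathbf 1+(s-j)b_j\Big].$$
For small $\theta$, (3.2) reads $w_n\ge\ell_N(z)-o(1)\mathbf 1$. In particular $(\psi(w_n))_n$ is bounded below, and
$$\liminf_n\phi(w_n)\ge N|t_0|+2\sum_{j\le N}2^{-j}(s_0-j).$$
The right-hand side tends to $+\infty$ with $N$. By (3.1), $\xi(w_n)\to+\infty$, which contradicts $\xi(w_n)\le r_n$.

*Step 3: failure of joint continuity.* Put $z:=(0,-1)$. For $m\ge1$, let $C_m:=[-m,m]\times[0,m]$ and $k:=h_0|_{C_m}$, and let $c\ge m$ bound $\|k\|$. Let $D_m$ be the closure of the set formed by $0$ and all the quotients in (2.3). It is compact, because $k$ is Lipschitz.

Let $\zeta\in P$ and $\beta_j:=\zeta(b_j)\ge1$. On $C_m$, the function $\zeta\circ h_0$ coincides with
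$$(s,t)\longmapsto\sum_{j\le m}\max\big\{0,\ \beta_j(s-j),\ (\beta_j+2^{-j})(s-j)-t\big\}.$$
This function is convex on all of $\mathbb R^2$ and vanishes at $z$. Hence $\zeta(y)\le0$ for all $y\in D_m$.

We can therefore choose $n\ge m$ such that $\phi\notin F(\zeta_n)$ and $\zeta(y)<1$ for all $\zeta\in F(\zeta_n)$ and $y\in D_m$. Put $\xi_m:=\zeta_n$. Apply Lemma 3.1 to $F(\zeta_n)$, the vector $\mathbf 1$ and
$$Q:=\{(\zeta,\zeta(y)):\zeta\in S,\ y\in D_m\}\cup\{(\phi,\,2cm(m+c))\}.$$
We obtain an upper bound $\tilde w$ of $D_m$ with $\xi_m(\tilde w)=1$ and $\tau(\tilde w)\ge2cm(m+c)$. In particular $\tilde w\ge0$.

Let $\hat k_m$ be the extension of $k$ with apex $(z,\tilde w)$, given by Lemma 2.4 on $\mathbb R^2$ with the max norm. By (2.5), $d_m(\operatorname{Epi}\hat k_m,\operatorname{Epi}h_0)\le1/m$. Using $\iota$ to lift approximations, we get $h_m:=\hat k_m\circ\pi\xrightarrow{b}h$. But $(\xi_m\circ h_m)(\iota z)=1$ for every $m$, whereas $\iota z$ lies outside the closed set $\operatorname{dom}f$. □

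We can now answer the question of the introduction for finite dimensional targets.

**Theorem 3.4.** *Let $X$ be a Banach space with $\dim X\ge2$. Let $Y$ be finite dimensional and ordered by a closed pointed convex cone with nonempty interior. The following are equivalent.*

(a) *At every pair $(g,h)$ with $g\circ h$ proper, continuity in $h$ implies joint continuity.*

(b) *At every pair $(g,h)$ with $g\circ h$ proper, separate continuity implies joint continuity.*

(c) *The base $S$ of the dual cone is stable.*

(d) *The space $Y$ has property (T).*

*Proof.* The implication (a) ⇒ (b) is clear. Proposition 3.3 gives (b) ⇒ (c), Proposition 3.2 gives (c) ⇒ (d), and Theorem 2.5 gives (d) ⇒ (a). □

By Remark 2.6, the assumption $\dim X\ge2$ cannot be removed.

**Remark 3.5.** If $S$ is stable, the openness of the midpoint map shows that every Hausdorff limit of faces of $S$ is a face. If $S$ is not stable, the set $P$ above is such a limit and is not a face, since it contains $\xi$ but not $\phi$. By Walsh's theorem [15, Theorem 1.2], the conditions of Theorem 3.4 thus hold exactly when every horofunction of the Hilbert geometry on a cross-section of $Y_+$ is a Busemann point. The limit function $\sigma$ in Proposition 3.2 is a dual counterpart of the Funk horofunctions studied there.

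## 4. EXAMPLES AND CONVERGENCE OF SCALARIZATIONS.

Property (T) holds for the cones most often used in optimization.

**Proposition 4.1.** *Under the standing assumptions, $Y$ has property (T) in each of the following cases:*

(1) *$Y$ is a vector lattice;*

(2) *$Y$ is the self-adjoint part of a unital $C^*$-algebra, or the space of real symmetric matrices of a given order, with its usual cone and unit;*

(3) *$\dim Y\le3$, or $Y$ is finite dimensional and $Y_+$ is polyhedral or a Lorentz cone;*

(4) *$Y$ is a finite product of spaces with property (T).*

*Proof.* In case (1), take $\tilde w:=w\wedge\mathbf 1$. In case (4), truncate each component.

In case (2) we use a weighted harmonic mean, that is, a parallel sum in the sense of [2]. For $0<\theta<1$, put
$$\tilde w:=\Big((1-\theta)(w+\theta\mathbf 1)^{-1}+\tfrac{\theta}{1+\theta}\mathbf 1\Big)^{-1}.$$
Let $y\in[0,w]\cap[0,\mathbf 1]$. Inversion reverses the order, so $(y+\theta\mathbf 1)^{-1}$ dominates both $(w+\theta\mathbf 1)^{-1}$ and $(1+\theta)^{-1}\mathbf 1$. It therefore dominates $\tilde w^{-1}$, and $y\le\tilde w$. The functional calculus and the inequality between harmonic and arithmetic means give $\tilde w\le w+2\theta\mathbf 1$. Also $\|\tilde w\|\le(1+\theta)/\theta$.

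In case (3), $S$ is a compact convex set of dimension at most two, a polytope or an ellipsoid. In each case the sets in Theorem 1.4 are closed, and Proposition 3.2 applies. □

The proof of the multiplier theorem in [6] rests on the convergence of $y_n^*\circ h_n$ to $y^*\circ h$. Under (T), the variation of the functional creates no additional difficulty.

**Corollary 4.2.** *Assume that $Y$ has property (T). Let $h\in\mathcal H$, and let $y^*\in Y^*$ be a positive functional such that $y^*\circ h_n\xrightarrow{b}y^*\circ h$ whenever $h_n\xrightarrow{b}h$ in $\mathcal H$. Then $y_n^*\circ h_n\xrightarrow{b}y^*\circ h$ whenever $h_n\xrightarrow{b}h$ in $\mathcal H$ and the positive functionals $y_n^*$ tend to $y^*$ in norm.*

*Proof.* Norm convergence of linear functionals implies b-convergence, so Theorem 2.5 applies. □

**Example 4.3.** In $\mathbb R^4$, intersect a cylinder over the Lorentz cone with two half-spaces:
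$$Y_+:=\Big\{(y_0,y_1,y_2,y_3):\ y_0\ge\sqrt{y_1^2+y_2^2},\ \ y_0+y_1\ge|y_3|\Big\},\qquad\mathbf 1:=(1,0,0,0).$$
Then $S$ is affinely isomorphic to the convex hull of the circle $\{(\cos\theta,\sin\theta,0)\}$ and the two points $(1,0,\pm1)$. The point $(1,0,0)$ is a limit of extreme points but is not extreme, so $S$ is not stable. By the proof of Proposition 3.3, when $\dim X\ge2$ there is $h\in\mathcal H$ for which composition is separately but not jointly continuous at $(y^*,h)$, where $y^*(y)=y_0+y_1$. The conclusion of Corollary 4.2 also fails for this pair. By Proposition 4.1(3), four is the least dimension of $Y$ in which this can happen.

We do not know whether (T) is necessary for the conclusion of Theorem 2.5 when $Y$ is infinite dimensional. Cones with empty interior are not covered by our results.
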